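\documentclass[11pt]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,algorithm,algpseudocode,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\om}{\omega}
\newcommand{\tO}{\widetilde O}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\dist}{dist}

\title{Randomly started nonlinear Bregman-Kaczmarz method for left stochastic decomposition of nearly isotropic matrices at nearly minimal width}
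\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The entropic nonlinear Bregman-Kaczmarz method is studied for the system $X^TX=A$, where $X$ is an $r\times m$ left stochastic matrix. Suppose that $r$ exceeds $m$ by a sufficiently large polylogarithmic factor, and that $rA-\one\one^T$ is within a sufficiently small inverse polylogarithmic spectral distance of the identity. It is proved that, with high probability, the method with uniform sampling and exact Bregman projections converges linearly from a uniformly random start to an exact solution. The width is optimal up to logarithmic factors, and at such widths the standard random test matrices are covered. If $m\ge\log r$ and greedy sampling is switched on after $O(m^2\log r)$ uniform steps, its mean square rate exceeds that of uniform sampling by a factor that tends to infinity with $r$. No tangential cone condition is assumed.
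\end{abstract}

\section{Introduction}\label{sec:intro}
Given a symmetric matrix $A\in\R^{m\times m}$ and a width $r$, consider the problem
\begin{equation}\label{eq:lsd}
\text{find } X\in\R^{r\times m}_{\ge0}\quad\text{s.t.}\quad X^T\one=\one,\quad X^TX=A .
\end{equation}
This is a system of $n=m(m+1)/2$ quadratic equations on a product of probability simplices. It is known as left stochastic decomposition and was introduced for clustering \cite{AGKF}. It is also a normalized form of completely positive factorization, whose solvability is NP-hard to decide \cite{DG}.

The nonlinear Bregman-Kaczmarz method of Gower, Lorenz and Winkler \cite{GLW} linearizes one equation per step and projects onto the resulting hyperplane in a Bregman distance. Xiao and Yin \cite{XY} proposed to sample the equation in proportion to its squared residual. Both papers test the entropic method on \eqref{eq:lsd}, and \cite{XY} reports that the greedy rule is the fastest on random instances. Their theorems do not apply to this problem. They require either convexity-type properties of the equations, or a tangential cone condition together with a start near a solution. Here the equations are nonconvex and the cone condition fails, see Remark~\ref{rem:tcc}.

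For nonnegative factorizations, the known guarantees include local convergence of alternating projections \cite{GD} and second-order stationarity of the limits of multiplicative updates \cite{PSVW}. Spurious local minima can occur even with overparameterization \cite{Z}. General results for overparameterized systems \cite{OS,ALH,LZB} do give convergence to a solution, provided that the Jacobian stays well behaved on a ball that contains both the start and a solution. For random instances of \eqref{eq:lsd} such an argument calls for a width of order at least $m^2$, see Remark~\ref{rem:ball}, whereas the rank of $A$ only forces $r\ge m$.

In this paper, convergence from a random start is proved at nearly linear width. Let $J=\one\one^T$ and assume, for a large absolute constant $C$, that $r\ge C$ and
\begin{equation}\label{eq:hyp}
\|rA-J-I\|\le\eps,\qquad \sqrt{m/r}\,\log^C r\le\eps\le\log^{-C}r ,
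\end{equation}
where $\|\cdot\|$ is the spectral norm. With uniform sampling, the method then converges to a solution with high probability, and it reaches relative residual $\delta$ within $O(n\log(r/\delta))$ steps. If in addition $m\ge\log r$, then after $O(n\log r)$ uniform steps, $3n$ greedy steps multiply the expected squared residual by at most $\eps$, while $3n$ uniform steps multiply it by at least $e^{-4}$. The random matrices of \cite{XY} satisfy \eqref{eq:hyp} with high probability when $r\ge m\log^{4C}r$. To the best of our knowledge, these are the first guarantees for a Kaczmarz-type method on \eqref{eq:lsd} from a random start. They do not cover $r\approx m$, $r<m$, or greedy sampling from the first step.

The proof controls the trajectory in the spectral and entrywise norms. For a fixed sequence of equations, the iterates are shown to depend stably on the random start. They therefore concentrate, and their means are found by symmetry and integration by parts. Similar control of gradient descent has been obtained in other problems by leave-one-out and virtual sequences \cite{MWCC,SZ}.

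Section~\ref{sec:prelim} collects the notation and the inequalities that are used. Section~\ref{sec:method} describes the method, and Section~\ref{sec:conv} proves its convergence. The random test problem is treated in Section~\ref{sec:random}, and Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}
The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector and the operator norm of a matrix or linear map. The Frobenius norm is $\|\cdot\|_F$, and $\|\cdot\|_\infty$ is the largest absolute entry. The diagonal part of a matrix $M$ is $\diag(M)$, the diagonal matrix built from a vector $v$ is $\Diag(v)$, and $\be_i$ is a coordinate vector. Products of vectors and all exponentials are taken entrywise, and $\circ$ is the entrywise product. A matrix $Y$ has columns $y_i$ and rows $y^a$, both regarded as column vectors.

For $u\in\R^r$ put $\av u=\frac1r\sum_au_a$ and $|u|_r=\av{u^2}^{1/2}$. If $y\ge0$ and $\av y=1$, put
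\[
\Cov_y(u,v)=\av{yuv}-\av{yu}\av{yv},\qquad \Var_y(u)=\Cov_y(u,u).
\]

\begin{definition}
A \emph{pair} is a set $\om=\{(i,j),(j,i)\}$ with $1\le i,j\le m$. It has one element if $i=j$, and there are $n$ pairs. A symmetric matrix $M$ is identified with the vector $(M_\om)\in\R^n$, whose Euclidean norm is written $|M|$. The matrix $U_\om$ has ones on $\om$ and zeros elsewhere, so it is a coordinate vector of $\R^n$.
\end{definition}

\begin{lemma}\label{lem:matrix}
\begin{enumerate}[(i)]
\item For square matrices, $\|B\circ N\|\le\|B\|\max_j\|N\be_j\|$.
\item {\rm(Lieb--Thirring, see \cite{B}.)} If $B,N\succeq0$ and $p$ is a positive integer, then $\tr(BN)^p\le\tr(B^pN^p)$.
\end{enumerate}
\end{lemma}
Part (i) follows from $|\sum u_iv_jB_{ij}N_{ij}|^2\le\sum u_i^2B_{ij}^2\sum v_j^2N_{ij}^2$.

\begin{lemma}[Matrix Freedman inequality \cite{T}]\label{lem:freedman}
Let $M_l$ be $d_1\times d_2$ martingale differences with $\|M_l\|\le b$. Suppose that the sums of the conditional expectations of $M_lM_l^T$ and of $M_l^TM_l$ both have norm at most $\sigma^2$. Then
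\[
\Prob\Big(\max_k\Big\|\sum_{l<k}M_l\Big\|\ge u\Big)\le(d_1+d_2)\exp\Big(-\frac{u^2/2}{\sigma^2+bu/3}\Big).
\]
\end{lemma}

\begin{lemma}\label{lem:gauss}
Let $g,\dot g$ be independent standard Gaussian vectors, and let $q\ge1$.
\begin{enumerate}[(i)]
\item {\rm(Maurey--Pisier \cite{P}.)} If $\phi$ is a compactly supported Lipschitz map into a finite-dimensional space with norm $\|\cdot\|_*$, then
$\E\|\phi(g)-\E\phi(g)\|_*^q\le(\pi/2)^q\,\E\|D\phi(g)\dot g\|_*^q$.
\item Let $M$ be a matrix with $m$ columns that depends linearly on $\dot g$. If $\|M\|_F\le\lambda\|\dot g\|$ and $\E\|Mv\|^2\le\mu^2$ for all unit vectors $v$, then $(\E\|M\|^q)^{1/q}=O(\mu+\lambda\sqrt{m+q})$.
\end{enumerate}
\end{lemma}
For (ii), Gaussian concentration gives $\Prob(\|Mv\|>\mu+\lambda u)\le e^{-u^2/2}$, and one takes a union bound over a $\frac12$-net of the unit sphere with at most $5^m$ points.

\section{The nonlinear Bregman-Kaczmarz method for left stochastic decomposition}\label{sec:method}
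In this section, the method of \cite{GLW,XY} is written out for \eqref{eq:lsd}. It is convenient to rescale and to put
\[
Y=rX,\quad Z=Y-\one\one^T,\quad \Sigma=\tfrac1rZ^TZ,\quad R=r(X^TX-A)=\Sigma-(rA-J).
\]
The constraints become $y_i\ge0$ and $\av{y_i}=1$. The equations are $F_\om=0$, where
\[
F=R-\tfrac12\diag(R),\qquad F_\om=\tfrac12\sum_{(i,j)\in\om}\big(\av{y_iy_j}-rA_{ij}\big).
\]
Halving the diagonal equations does not affect the projections, and $2|F|^2\le\|R\|_F^2\le4|F|^2$.

The distance generating function is the negative entropy on each simplex. By \cite[Proposition 2.3 and Examples 3.3--3.5]{GLW}, the Bregman projection onto the linearization of $F_\om=0$ is
\begin{equation}\label{eq:step}
y_i^+=y_i\,e^{-tz_j-c_{ij}},\qquad c_{ij}=\log\av{y_ie^{-tz_j}},\qquad (i,j)\in\om,
\end{equation}
with all other columns unchanged. The step size $t=t_\om$ solves $F_\om+\sum_{(i,j)\in\om}\av{(y_i^+-y_i)z_j}=0$. Since $\frac{d}{dt}\av{y_i^+z_j}=-\Var_{y_i^+}(z_j)$, this equation reads
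\begin{equation}\label{eq:t}
F_\om=t\,h_\om(t),\qquad h_\om(t)=\sum_{(i,j)\in\om}\int_0^1\Var_{y_i^+(st)}(z_j)\,ds ,
\end{equation}
where $y_i^+(st)$ is \eqref{eq:step} with $st$ in place of $t$. When \eqref{eq:t} has no solution, a relaxed step is used in \cite{GLW,XY}. This case does not arise on the events considered below.

\begin{algorithm}[!htbp]
\caption{Nonlinear Bregman-Kaczmarz method with switching time $k_*\le\infty$}\label{alg}
\begin{algorithmic}[1]
\State Draw the columns of $X_0$ independently and uniformly from the simplex, and set $Y_0=rX_0$.
\For{$k=0,1,\dots$, as long as $R_k\ne0$}
\State if $k<k_*$, draw a pair $\om_k$ uniformly
\State if $k\ge k_*$, draw $\om_k=\om$ with probability $(R_k)_\om^2/|R_k|^2$
\State solve \eqref{eq:t} for $t_k$ and compute $Y_{k+1}=rX_{k+1}$ from \eqref{eq:step}
\EndFor
\end{algorithmic}
\end{algorithm}

With each equation listed once, $k_*=\infty$ is the method of \cite{GLW} and $k_*=0$ is the greedy method of \cite{XY}. A sequence that reaches a solution is kept constant from then on.

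\begin{remark}\label{rem:tcc}
The tangential cone condition bounds the linearization error of each equation by a multiple of the change in its value. For the equation $\|x_i\|^2=A_{ii}$, two distinct points of the sphere have the same value and a nonzero linearization error. So, for $r\ge3$ and $A_{ii}>1/r$, the condition fails in every neighborhood of every positive solution.
\end{remark}

\section{Convergence analysis}\label{sec:conv}
In this section, a single step is analyzed first. The trajectory is then controlled during the first
\[
K=\lceil100\,n\log r\rceil
\]
uniform steps, after which the two sampling rules are compared and the main theorem is proved.

Put $q=\lceil\log r\rceil$, $L=q^3$ and $\Lambda=L^{c_0}$, where $c_0$ is a large absolute constant. Taking $C\ge16c_0$ large in \eqref{eq:hyp}, we may assume that $r$ exceeds any given absolute constant and that $\Lambda\sqrt{m/r}\le\eps\le\Lambda^{-5}$. With $\alpha=\Lambda^2\eps$ and $\beta=\eps/\Lambda$, it follows that
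\begin{equation}\label{eq:scales}
\alpha\le\Lambda^{-3},\qquad\alpha^2\le\beta,\qquad\sqrt{m/r}\le\beta,\qquad n\le r^2,\qquad K\le\min(nL,r^3).
\end{equation}
We write $u\lesssim v$ or $u=\tO(v)$ if the size of $u$ is at most $L^cv$ for an absolute constant $c$ \emph{that does not depend on $c_0$}. Only finitely many such constants occur. The constant $c_0$ is chosen last, so large that every quantity shown to be $\tO(1/\Lambda)$ is at most $L^{-2}$.

\subsection{The starting point and a single step}
Let $g=(g_{ai})$ consist of independent standard Gaussian vectors $g_{ai}\in\R^2$. The numbers $\eta_{ai}=\|g_{ai}\|^2/2$ are standard exponential. Hence the start $W=Y_0$ can be realized as $w_i=\eta_i/\av{\eta_i}$. Put $\Xi=\eta-\one\one^T$.

\begin{lemma}\label{lem:start}
There is a closed set $\mathcal G_0$, invariant under permutations of the rows of $g$, with $\Prob(g\notin\mathcal G_0)\le e^{-L/2}$ and the following property. On $\mathcal G_1=\{g:\dist(g,\mathcal G_0)<2r^{-2}\}$ one has $\|\eta\|_\infty\le2L$, $|\av{\eta_i}-1|\lesssim r^{-1/2}$, $\|Z_0-\Xi\|\lesssim\sqrt m$ and
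\[
\|\Sigma_0-I\|+\max_i\big\|\tfrac1rZ_0^T\Diag(w_i)Z_0-I-2\be_i\be_i^T\big\|\lesssim\sqrt{m/r}.
\]
In particular, $\|F_0\|\le2\eps$.
\end{lemma}
\begin{proof}
We have $\Prob(\|\eta\|_\infty>L)\le rme^{-L}$. The matrices $\Xi^a(\Xi^a)^T$ and $\eta_{ai}\Xi^a(\Xi^a)^T$ are positive semidefinite, with means $I$ and $I+2\be_i\be_i^T$. Multiply them by the indicator of $\max_j\eta_{aj}\le L$. This changes the means by at most $r^3e^{-L/2}$, and makes both the matrices and their second moments $\tO(m)$ in norm. By Lemma~\ref{lem:freedman}, each average over $a$ is within $\tO(\sqrt{m/r})$ of its mean, except with probability $2me^{-L}$. In the same way $|\av{\eta_i}-1|\lesssim r^{-1/2}$.

Let $\mathcal G_0$ be the set where $\|\eta\|_\infty\le L$ and these bounds hold. Passing to $\mathcal G_1$ changes $\eta$ by $\tO(r^{-2})$ in the Frobenius norm, which preserves the form of the bounds. Finally, the entries of $Z_0-\Xi=W-\eta$ are $\tO(r^{-1/2})$. Hence $\|Z_0-\Xi\|\lesssim\sqrt m$, and the bounds carry over from $(\Xi,\eta)$ to $(Z_0,W)$.
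\end{proof}

\begin{definition}
Let $g\in\mathcal G_1$. A point $Y=W\circ e^\Theta$ with $\av{y_i}=1$ for all $i$ is \emph{regular} if $\|\Theta\|_\infty<3\alpha$ and $\|Y-W\|<3\alpha\sqrt r$.
\end{definition}

Let $M_i$ be the $m\times m$ matrix with entries $\Cov_{y_i}(z_j,z_l)$. Let $G$ be the symmetric $n\times n$ matrix whose entry $G_{\om\om'}$ is the sum of $(M_i)_{jl}$ over all $i,j,l$ with $(i,j)\in\om$ and $(i,l)\in\om'$.

\begin{lemma}\label{lem:step}
The following statements hold at a regular point.
\begin{enumerate}[(i)]
\item $\|Y\|_\infty\le5L$ and $\|\Sigma-I\|+\|F\|+\|G-2I\|\lesssim\alpha$.
\item For each $\om$, equation \eqref{eq:t} has a unique solution $t_\om$, which is smooth in $Y$ and satisfies $|F_\om-2t_\om|\lesssim\alpha|t_\om|$. The symmetric matrix $T=(t_\om)$ satisfies $\|T\|\lesssim\alpha$ and $\|F-2T\|\lesssim\alpha^2$.
\item The step $\om$ changes at most two columns of $\Theta$ and $Y$, by $\tO(|t_\om|)$ in each entry. The new residual is $F^\om=F-t_\om GU_\om+\rho_\om$ with $|\rho_\om|\lesssim t_\om^2$.
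\item $\frac1n\sum_\om|F^\om|^2=\big(1-\frac{1+\tO(\alpha)}n\big)|F|^2$.
\item Let a dot denote the derivative in a direction $\dot Y$ with $\av{\dot y_i}=0$, and evaluate $c_{ij}$ at $t=t_\om$. Then
\[
|\dot F|^2+|\dot T|^2+\sum_{i,j}\dot c_{ij}^2\lesssim\tfrac1r\|\dot Y\|_F^2,\qquad|\dot F-2\dot T|^2\lesssim\tfrac{\alpha^2}r\|\dot Y\|_F^2 .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
(i) The bounds on $Y$, $\Sigma$ and $F$ follow from Lemma~\ref{lem:start} and $\|Z-Z_0\|<3\alpha\sqrt r$. In particular $\|\Sigma\|\le2$, so that
\begin{equation}\label{eq:bessel}
\sum_l\av{uz_l}^2\le2|u|_r^2\qquad(u\in\R^r).
\end{equation}
We have $M_i=\frac1rZ^T\Diag(y_i)Z-\Sigma\be_i\be_i^T\Sigma$ and $\|y_i-w_i\|_\infty\lesssim\alpha$. Hence Lemma~\ref{lem:start} gives
\begin{equation}\label{eq:Mi}
\|M_i-I-\be_i\be_i^T\|\lesssim\alpha .
\end{equation}
At a symmetric matrix $V$ with columns $v_i$, the quadratic form of $G$ equals $\sum_iv_i^TM_iv_i$. Since $\sum_i(\|v_i\|^2+V_{ii}^2)=2|V|^2$, this proves $\|G-2I\|\lesssim\alpha$.

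(ii) We have $h_\om(0)=G_{\om\om}$ and $|h_\om'|\lesssim1$, and $t\,h_\om(t)$ has a positive derivative. Thus \eqref{eq:t} has a unique solution, it is smooth, $|t_\om|\le|F_\om|$, and $h_\om(t_\om)=G_{\om\om}+\tO(|t_\om|)=2+\tO(\alpha)$. For $i\ne j$, expanding both sides shows that
\[
\Var_{y_i}(z_j)=\Sigma_{jj}+(M_j)_{ij}+\Sigma_{ij}(\Sigma_{jj}-1-\Sigma_{ij}).
\]
By \eqref{eq:Mi} and (i), we can therefore write, for all $i,j$,
\[
h_\om(t_\om)-2=(\Sigma_{ii}-1)+(\Sigma_{jj}-1)+N_{ij}+N_{ji},
\]
where every column of $N$ has norm $\tO(\alpha)$. The matrix $F-2T$ is the entrywise product of $T$ with this matrix. Lemma~\ref{lem:matrix}(i) yields $\|F-2T\|\lesssim\alpha\|T\|$, and hence $\|T\|\le\|F\|\lesssim\alpha$.

(iii) The first claim follows from \eqref{eq:step}, which also gives $y_i^+-y_i=-t_\om y_i(z_j-\Sigma_{ij})+\tO(t_\om^2)$ entrywise. Insert this into the quadratic map $F$. The first-order term is $-t_\om GU_\om$, and \eqref{eq:bessel} bounds the remainder.

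(iv) The matrix $\rho_\om$ is supported on the rows and columns that meet $\om$. So its inner product with $F$ in $\R^n$ is at most $2\|F\||\rho_\om|\lesssim\alpha t_\om^2$ in absolute value. By (i)--(iii),
\[
\sum_\om\big(|F^\om|^2-|F|^2\big)=-2F\cdot GT+(4+\tO(\alpha))|T|^2=-(1+\tO(\alpha))|F|^2 .
\]

(v) Since $\dot F_\om=\sum_{(i,j)\in\om}\av{\dot y_iz_j}$, the bound on $\dot F$ follows from \eqref{eq:bessel}. Put $d_\om^2=\sum_{(i,j)\in\om}|\dot y_i|_r^2$. Differentiating \eqref{eq:t} and $c_{ij}$, and using $\av{\dot y_i}=0$, gives
\[
|\dot F_\om-2\dot t_\om|\lesssim\alpha|\dot F_\om|+|t_\om|d_\om,\qquad|\dot c_{ij}|\lesssim|\dot t_\om|+|t_\om|d_\om .
\]
It remains to note that $\sum_\om t_\om^2d_\om^2=\sum_i\|T\be_i\|^2|\dot y_i|_r^2\le\|T\|^2\|\dot Y\|_F^2/r$.
\end{proof}

\subsection{The trajectory under uniform sampling}
In this subsection $k\le K$, and the pairs $\boldsymbol\om=(\om_0,\dots,\om_{K-1})$ are uniform and independent of each other and of $g$. Write $Y_k=W\circ e^{\Theta_k}$, where $\Theta_k$ accumulates the exponents in \eqref{eq:step}, and define
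\[
E_k=Y_k-W,\qquad S_k=\sum_{l<k}t_lU_{\om_l},\qquad Q_k=F_k-F_0+2S_k .
\]
Thus $Q_k$ would vanish if each step only changed its own equation, by $-2t_l$. The quantities to be controlled are collected in
\[
f_k=(\Theta_k,E_k,Q_k),\qquad\|(\Theta,E,Q)\|_*=\max\Big\{\frac{\|\Theta\|_\infty}{\Lambda\eps},\frac{\|E\|}{\alpha\sqrt r},\frac{\|Q\|}\eps\Big\}.
\]
For $g\in\mathcal G_1$, let $\tau$ be the first $k$ with $\|f_k\|_*\ge3$, or $\infty$ if there is none. For $k<\tau$ the point $Y_k$ is regular, and $\|S_k\|\lesssim\alpha$.

The symbol $D$ denotes the derivative with respect to $g$ for fixed $\boldsymbol\om$, and a dot denotes its value in a direction $\dot g$. In the operator norm of such a derivative, matrices carry the Frobenius norm. Put $\kappa=\max_{k<\tau,\,k\le K}\|DY_k\|$ on $\mathcal G_1$, and $\kappa=0$ elsewhere.

The next lemma bounds a product of random Jacobians through a high Schatten norm, in the spirit of \cite{HNTW}.

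\begin{lemma}\label{lem:sens}
For almost every $g\in\mathcal G_1$, it holds that $\E_{\boldsymbol\om}\,\kappa^{2L}\le(L/e)^{2L}$.
\end{lemma}
\begin{proof}
We may assume $W>0$. Let $\mathcal H$ be the space of $r\times m$ matrices $\xi$ with $\av{w_i\xi_i}=0$ for all $i$, with the Hilbert norm $\|\xi\|_w^2=\sum_i\av{w_i\xi_i^2}$. At a regular point, parametrize the directions $\dot Y$ by $\xi\in\mathcal H$ through $\dot y_i=y_i(\xi_i-\av{y_i\xi_i})$. Since $y_i=w_i(1+O(\alpha))$,
\begin{equation}\label{eq:xi}
|\dot y_i|_r^2\le10L\av{w_i\xi_i^2},\qquad|\dot y_i-w_i\xi_i|_r^2\lesssim\alpha^2\av{w_i\xi_i^2}.
\end{equation}
The derivative of the step $\om$ is a linear map $\Phi_\om$ on $\mathcal H$. For $(i,j)\in\om$ it subtracts $t_\om\dot y_j+\dot t_\om z_j$ from $\xi_i$ and then recenters. Therefore
\[
\|\Phi_\om\xi\|_w^2-\|\xi\|_w^2=\sum_{(i,j)\in\om}\Big(-2\av{w_i\xi_i(t_\om\dot y_j+\dot t_\om z_j)}+\Var_{w_i}(t_\om\dot y_j+\dot t_\om z_j)\Big).
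\]
Define the linear form $b_\om=\dot t_\om-\frac12\sum_{(i,j)\in\om}\av{w_i\xi_iz_j}$. By Lemma~\ref{lem:step}(v), \eqref{eq:bessel} and \eqref{eq:xi}, we have $\sum_\om b_\om^2\lesssim\alpha^2\|\xi\|_w^2$. Also $\sum_{(i,j)\in\om}\Var_{w_i}(z_j)\le e^{3\alpha}G_{\om\om}\le\frac94$. Using $(u+v)^2\le4u^2+\frac43v^2$ in the variance, the terms that contain $\dot t_\om$ add up to at most $-4\dot t_\om(\dot t_\om-b_\om)+3\dot t_\om^2\le4b_\om^2$. Hence $\Phi_\om^*\Phi_\om\preceq I+H_\om$, where $H_\om$ is the self-adjoint operator with quadratic form
\[
-2t_\om\sum_{(i,j)\in\om}\av{w_i\xi_i\dot y_j}+4t_\om^2\sum_{(i,j)\in\om}\av{w_i\dot y_j^2}+4b_\om^2 .
\]

Summed over $\om$, the first term equals $-\frac2r\tr((W\circ\xi)T\dot Y^T)=\tO(\alpha)\|\xi\|_w^2$, and the other two are $\tO(\alpha^2)\|\xi\|_w^2$. The first two terms define an operator of norm $\tO(|t_\om|)$ that acts only on the columns meeting $\om$. The squares of these operators therefore sum to $\tO(\|T\|^2)$ in norm. The third terms are positive semidefinite with sum $\tO(\alpha^2)$, so their squares sum to $\tO(\alpha^4)$. Altogether,
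\[
\|H_\om\|+\Big\|\sum_\om H_\om\Big\|+\Big\|\sum_\om H_\om^2\Big\|\lesssim\alpha .
\]
As $L\|H_\om\|\le1$, we have $(I+H_\om)^L\preceq I+LH_\om+L^2H_\om^2$. The average of this over $\om$ is at most $(1+\tO(\alpha)/n)I$.

Let $\Pi_k$ be the product of the maps $\Phi$ along the first $\min(k,\tau)$ steps. For $k<\tau$, monotonicity of eigenvalues and Lemma~\ref{lem:matrix}(ii) give
\[
\tr(\Pi_{k+1}^*\Pi_{k+1})^L\le\tr\big(\Pi_k^*(I+H_{\om_k})\Pi_k\big)^L\le\tr\big((I+H_{\om_k})^L(\Pi_k\Pi_k^*)^L\big).
\]
Taking expectations yields $\E\|\Pi_k\|^{2L}\le rm(1+\tO(\alpha)/n)^K\le2rm$.

At the start, $\xi_i$ is $\dot\eta_i/\eta_i$ recentered, and $\dot\eta_{ai}^2\le2\eta_{ai}\|\dot g_{ai}\|^2$. Hence $r\|\xi\|_w^2\le4\|\dot g\|^2$, and \eqref{eq:xi} gives $\|DY_k\|^2\le40L\|\Pi_k\|^2$ for $k<\tau$. Thus $\E\kappa^{2L}\le2rm(K+1)(40L)^L\le(L/e)^{2L}$.
\end{proof}

\begin{lemma}\label{lem:mart}
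For almost every $g\in\mathcal G_1$, the following holds with probability at least $1-e^{-L/2}$ over $\boldsymbol\om$. One has $\kappa\le L$, and for all $k<\tau$ and all rows $a$,
\begin{enumerate}[(i)]
\item $\|F_k\|+\|S_k\|\lesssim\eps$,
\item $\|DQ_k\|\lesssim r^{-1/2}$,
\item $\|D\Theta_k^a+S_kDw^a\|\lesssim\beta$, and consequently $\|D\Theta_k^a\|\lesssim\eps$ and $\|DE_k^a\|\lesssim\Lambda\eps$.
\end{enumerate}
\end{lemma}
\begin{proof}
Lemma~\ref{lem:sens} gives $\Prob(\kappa>L)\le e^{-2L}$. We use Lemma~\ref{lem:freedman} in the following form. Let $N_{l,\om}$ be matrices with dimensions at most $r^3$ that are determined by $\om_0,\dots,\om_{l-1}$. Suppose that $\sum_\om N_{l,\om}N_{l,\om}^T$ and $\sum_\om N_{l,\om}^TN_{l,\om}$ have norm at most $b^2$. Since $K\le nL$, with probability at least $1-e^{-L}$,
\begin{equation}\label{eq:mart}
\max_{k\le K}\Big\|\sum_{l<k}\Big(N_{l,\om_l}-\frac1n\sum_\om N_{l,\om}\Big)\Big\|\le10Lb .
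\end{equation}
If also $\|\sum_\om N_{l,\om}\|\le b$, then $\|\sum_{l<k}N_{l,\om_l}\|\le11Lb$. This is applied fewer than $r^4$ times. In each application, $N_{l,\om}$ is set to zero from the first time at which $l\ge\tau$ or $\|DY_l\|>L$.

(i) Put $V_k=F_0-2S_k=F_k-Q_k$ and $\Psi_k=2T_k-V_k$. For $k<\tau$, Lemma~\ref{lem:step}(ii) gives $\|\Psi_k\|\le4\eps$. Step $k$ replaces the entry $\om_k$ of $V_k$ by $-(\Psi_k)_{\om_k}$ and leaves the others unchanged. Hence
\[
\|V_k\be_i\|^2\le4\eps^2+\sum_{l<k}(\Psi_l)_{\om_l}^2\,1\{\om_l\text{ meets column }i\}.
\]
The scalar case of \eqref{eq:mart}, with $b=16\eps^2$, bounds the sum by $\tO(\eps^2)$. So all columns of $T_k$, $k<\tau$, have norm at most some $b_1=\tO(\eps)$.

Next write
\[
V_{l+1}=\big(1-\tfrac1n\big)V_l-\tfrac1n\Psi_l-2\big(t_lU_{\om_l}-\tfrac1nT_l\big).
\]
For each $k$, apply \eqref{eq:mart} to $N_{l,\om}=(1-\frac1n)^{k-1-l}(T_l)_\om U_\om$, $l<k$, stopping also if the column bound $b_1$ fails. Since $\sum_\om t_\om^2U_\om^2$ is diagonal with entries $\|T\be_i\|^2$, we can take $b=b_1$. Solving the recursion gives $\|V_k\|\le6\eps+20Lb_1$, which proves (i).

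(ii) Take $N_{l,\om}\dot g=\dot t_\om U_\om\in\R^n$, evaluated at $Y_l$. Then $\sum_\om N_{l,\om}=DT_l$, and both sums of squares have norm at most $\|DT_l\|^2$, which is $\tO(1/r)$ by Lemma~\ref{lem:step}(v). Thus $\|DS_k\|\lesssim r^{-1/2}$. The same lemma bounds $DF_k$ and $DF_0$.

(iii) Fix $a$ and put $B_k=D\Theta_k^a+S_kDw^a$, so that $B_0=0$. We have
\begin{equation}\label{eq:Edot}
\dot E^a=y^a\circ\dot\Theta^a+(e^{\Theta^a}-1)\circ\dot w^a,\qquad\text{so}\qquad\|DE_k^a\|\lesssim\|B_k\|+\|S_k\|+\|\Theta_k\|_\infty .
\end{equation}
Stop also when $\|B_l\|>\eps$. Before stopping, $\|DE_l^a\|\lesssim\alpha$. By \eqref{eq:step}, the step $\om$ adds to $B_l$ the map
\[
N_{l,\om}\dot g=-\sum_{(i,j)\in\om}(t_\om\dot E_{aj}+\nu_{ij})\be_i,\qquad\nu_{ij}=\dot t_\om z_{aj}+\dot c_{ij}.
\]
Lemma~\ref{lem:step}(v) gives $\|\nu\|_F^2\lesssim\|\dot g\|^2/r$. For unit vectors $\dot g$ and $v$ it follows that
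\begin{align*}
\Big\|\sum_\om N_{l,\om}\dot g\Big\|&=\|T\dot E^a+\nu\one\|\lesssim\alpha^2+\sqrt{m/r},\\
\sum_\om\|N_{l,\om}\dot g\|^2&\le2\|T\|^2\|\dot E^a\|^2+2\|\nu\|_F^2\lesssim\alpha^4+1/r,\\
\sum_\om\|N_{l,\om}^Tv\|^2&\lesssim\sum_{i,j}v_i^2\big(T_{ij}^2\alpha^2+1/r\big)\lesssim\alpha^4+m/r .
\end{align*}
By \eqref{eq:scales} we can take $b=\tO(\beta)$. Hence $\|B_k\|\lesssim\beta$ up to and including the stopping time. As $\tO(\beta)<\eps$, the additional stopping rule is never triggered. The two consequences follow from (i) and \eqref{eq:Edot}.
\end{proof}

Let $\mathcal A$ be the event that $g\in\mathcal G_0$ and the conclusions of Lemma~\ref{lem:mart} hold. Then $\Prob(\mathcal A^c)\le2e^{-L/2}$.

The derivative bounds are available only before $\tau$, so a cutoff is needed. With $\psi(s)=\min\{1,\max\{2-s,0\}\}$, put
\[
\chi_k=\psi\big(1+r^2\dist(g,\mathcal G_0)\big)\,\psi\Big(\max_{l\le k}\|f_l\|_*\Big),\qquad\phi_k=\chi_kf_k
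\]
on $\mathcal O_k=\{g\in\mathcal G_1:k<\tau\}$, and let both vanish elsewhere. For fixed $\boldsymbol\om$, the set $\mathcal O_l$ is open and $f_0,\dots,f_{l+1}$ are smooth on it. By induction on $l\le k$, every limit point of $\{\chi_k>0\}$ lies in $\mathcal O_l$. So $\chi_k$ has compact support in $\mathcal O_k$, and $\phi_k$ is a Lipschitz function of $g$.

\begin{lemma}\label{lem:conc}
Let $\mathcal B$ be the event that $\mathcal A$ holds and $\|\phi_k-\E_g\phi_k\|_*\le\frac1{10}$ for all $k\le K$. Then $\Prob(\mathcal B^c)\le r^{-200}$.
\end{lemma}
\begin{proof}
The derivative of $\phi_k$ vanishes outside $\mathcal O_k$. Almost everywhere on $\mathcal O_k$,
\begin{equation}\label{eq:phidot}
\|\dot\phi_k\|_*\le3\max_{l\le k}\|\dot f_l\|_*+2r^2\|\dot g\|\,1\{g\notin\mathcal G_0\}\le r^5(\kappa+1)\|\dot g\| .
\end{equation}
The second, crude bound holds because each of at most $r^3$ steps adds $\tO(\kappa)\|\dot g\|$ to $\|\dot\Theta\|_\infty$ and $\|\dot S\|$, and $\eps\ge r^{-1/2}$.

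Fix $(g,\boldsymbol\om)\in\mathcal A$ and $l<\tau$. Let $\dot g$ be standard Gaussian, and consider $L^q$ norms with respect to $\dot g$. A maximum over at most $r^4$ variables costs a factor of at most $e^4$ in this norm. Lemma~\ref{lem:mart} gives three estimates.
\begin{itemize}
\item Each entry of $\dot\Theta_l$ has standard deviation $\tO(\eps)$. So $\|\dot\Theta_l\|_\infty$ has $L^q$ norm $\tO(\eps)$.
\item Lemma~\ref{lem:gauss}(ii) applies to $\dot E_l$ with $\lambda=2L$ and $\mu^2=\sum_a\|DE_l^a\|^2$. So $\|\dot E_l\|$ has $L^q$ norm $\tO(\Lambda\eps\sqrt r+\sqrt m)$.
\item It applies to $\dot Q_l$ with $\lambda=\tO(r^{-1/2})$ and $\mu=\lambda\sqrt m$. So $\|\dot Q_l\|$ has $L^q$ norm $\tO(\beta)$.
\end{itemize}
Thus $\max_{l\le k}\|\dot f_l\|_*$ has $L^q$ norm $\tO(1/\Lambda)$ on $\mathcal A\cap\{k<\tau\}$.

By \eqref{eq:phidot}, Lemma~\ref{lem:sens} and the Cauchy--Schwarz inequality, $\mathcal A^c$ contributes at most $r^7\Prob(\mathcal A^c)^{1/(2q)}\le1/\Lambda$ to the $L^q$ norm of $\|\dot\phi_k\|_*$ over $(g,\boldsymbol\om,\dot g)$. Apply Lemma~\ref{lem:gauss}(i) for each $\boldsymbol\om$ and average. This shows that $\|\phi_k-\E_g\phi_k\|_*$ has $L^q$ norm $\tO(1/\Lambda)\le L^{-2}$. Markov's inequality gives $\Prob(\mathcal B^c)\le2e^{-L/2}+(K+1)L^{-q}\le r^{-200}$.
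\end{proof}

The next lemma shows that the means $\E_g\phi_k$ are small, which removes the cutoff.

\begin{lemma}\label{lem:confine}
With probability at least $1-r^{-11}$, one has $g\in\mathcal G_0$ and $\|f_k\|_*\le\frac15$ for all $k\le K$.
\end{lemma}
\begin{proof}
By Lemmas~\ref{lem:sens} and \ref{lem:conc} and Markov's inequality, all sequences $\boldsymbol\om$ outside a set of probability $r^{-19}$ satisfy
\begin{equation}\label{eq:goodseq}
\Prob_g(\mathcal B^c)\le r^{-100},\qquad\E_g\kappa^2\le r^{20}.
\end{equation}
Fix such a sequence and regard $\mathcal B$ as a set of points $g$. We prove by induction that $\|f_k\|_*\le\frac15$ on $\mathcal B$. This holds for $f_0=0$.

Assume it for all indices below $k$. On $\mathcal B$, Lemma~\ref{lem:mart}(i) gives $|t_{k-1}|\lesssim\eps$. By Lemma~\ref{lem:step}(i) and (iii), the last step changes $\Theta$, $E$ and $Q$ by $\tO(\eps)$, $\tO(\eps\sqrt r)$ and $\tO(\alpha\eps)$ in their respective norms. Hence $\|f_k\|_*\le\frac15+\tO(1/\Lambda)<1$, and $\chi_k=1$ on $\mathcal B$. It now suffices to show that $(\bar\Theta,\bar E,\bar Q)=\E_g\phi_k$ has norm at most $\frac1{10}$.

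\emph{The means $\bar\Theta$ and $\bar E$.} A permutation of the rows of $g$ permutes the rows of $\Theta_k$ and $E_k$ and leaves $\chi_k$ unchanged. So all rows of $\bar\Theta$ are equal, and so are those of $\bar E$. The columns of $E_k$ sum to zero, whence $\bar E=0$. Take any $g\in\mathcal B$. Since $\av{w_ie^{\Theta_k\be_i}}=\av{w_i}$, column $i$ of $\Theta_k$ has a nonnegative and a nonpositive entry. Both lie within $\Lambda\eps/10$ of the common value in column $i$ of $\bar\Theta$. Hence $\|\bar\Theta\|_\infty\le\Lambda\eps/10$.

\emph{The mean $\bar Q$.} Where $\chi_k>0$, Lemma~\ref{lem:start} and $\|E_k\|\le2\alpha\sqrt r$ give, in the spectral norm,
\begin{equation}\label{eq:Rdiff}
R_k-R_0=\tfrac1r\big(E_k^T\Xi+\Xi^TE_k\big)+\tO(\beta).
\end{equation}
Fix a unit vector $u\in\R^m$. Let $\partial_a$ be the derivative in the direction $\dot g$ with $\dot g_{aj}=u_jg_{aj}/2$ and all other rows zero. On $\mathcal G_1$, $\|\dot g\|^2\le L$. Gaussian integration by parts in $\R^2$ gives $\E[(\eta_{aj}-1)\phi]=\frac12\E[g_{aj}\cdot\nabla_{g_{aj}}\phi]$ for compactly supported Lipschitz $\phi$. Therefore
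\begin{equation}\label{eq:stein}
\E_g\big[\chi_k\tfrac1rE_k^T\Xi u\big]=\frac1r\sum_a\E_g\big[(u^T\Xi^a)\chi_kE_k^a\big]=\E_g\Big[\frac1r\sum_a\partial_a(\chi_kE_k^a)\Big].
\end{equation}

On $\mathcal B$ the function $\chi_k$ is at its maximum, so $\partial_a\chi_k=0$ almost everywhere there. Also $\partial_aw_{aj}=u_jw_{aj}(1-w_{aj}/r)$. By \eqref{eq:Edot} and Lemma~\ref{lem:mart}, on $\mathcal B$ and in the Euclidean norm,
\[
\partial_aE_k^a=-w^a\circ\big(S_k(w^a\circ u)\big)+E_k^a\circ u+\tO(\beta).
\]
The second term averages to zero over $a$. The first averages to $-((J+\Sigma_0)\circ S_k)u$, which is $-(S_k+\diag(S_k))u+\tO(\beta)$ by Lemma~\ref{lem:matrix}(i). By \eqref{eq:phidot} and \eqref{eq:goodseq}, the complement of $\mathcal B$ contributes at most $r^{-30}$ to the right side of \eqref{eq:stein} and to $\E_g[\chi_kS_k]$. Since $u$ was arbitrary,
\[
\big\|\E_g\big[\chi_k\big(\tfrac1rE_k^T\Xi+S_k+\diag(S_k)\big)\big]\big\|\lesssim\beta .
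\]
Adding the transpose and using \eqref{eq:Rdiff}, the mean of $\chi_k(R_k-R_0+2S_k+2\diag(S_k))$ is $\tO(\beta)$. The map $M\mapsto M-\frac12\diag(M)$ sends this matrix to $\chi_kQ_k$. Hence $\|\bar Q\|\lesssim\beta$, and so $\|\bar Q\|\le\eps/10$. This completes the induction.
\end{proof}

\subsection{Greedy sampling and the main theorem}
Once the residual is small, the two rules can be compared. The idea is that an equation which has just been solved stays almost solved. So the greedy rule seldom returns to it before the whole residual has dropped. The proof uses the dyadic splitting familiar from the Rademacher--Menshov theorem.

\begin{lemma}\label{lem:window}
Let $m\ge\log r$. Start from a regular point with
\begin{equation}\label{eq:local}
\|\Theta\|_\infty\le2\alpha,\qquad\|Y-W\|\le2\alpha\sqrt r,\qquad\delta:=|F|\le r^{-10}.
\end{equation}
For any choice of the next $3n$ pairs, the iterates are regular and satisfy $|F|\le2\delta$. The residual $F'$ after these steps satisfies $\E|F'|^2\ge e^{-4}\delta^2$ under uniform sampling, and $\E|F'|^2\le\eps\delta^2$ under greedy sampling.
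\end{lemma}
\begin{proof}
Number the steps $l=0,\dots,3n-1$, and let $G$ denote the matrix at the first point. The map $P_\om V=V-V_\om GU_\om/G_{\om\om}$ is an orthogonal projection for the inner product defined by $G^{-1}$. Hence any product of such maps has Euclidean norm at most $1.1$. Let $\hat F_{l+1}=P_{\om_l}\hat F_l$, started from the initial residual.

As long as $|F_l|\le2\delta$, Lemma~\ref{lem:step} shows that the entries of $\Theta$, $Y$ and the current matrix $G$ have moved by $\tO(n\delta)$. So the iterate is regular and $|F_{l+1}-P_{\om_l}F_l|\lesssim n^2\delta^2$. Since $n^3\delta\le r^{-4}$, induction gives
\begin{equation}\label{eq:lin}
|F_l-\hat F_l|\le r^{-3}\delta,\qquad|F_l|\le2\delta\qquad(0\le l\le3n).
\end{equation}
For uniform sampling, Lemma~\ref{lem:step}(iv) now gives $\E|F'|^2\ge(1-1.1/n)^{3n}\delta^2\ge e^{-4}\delta^2$.

Call a step \emph{repeated} if its pair was already used among these $3n$ steps. We claim that, for every sequence of pairs,
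\begin{equation}\label{eq:repeat}
\sum_{l\text{ repeated}}(F_l)_{\om_l}^2\lesssim\alpha^2\delta^2 .
\end{equation}
Put $\hat t_l=(\hat F_l)_{\om_l}/G_{\om_l\om_l}$. The Pythagorean theorem in the inner product above gives $\sum_l\hat t_l^2\le\delta^2$. For an interval $\Delta$ of steps, put $s_\Delta=\sum_{l\in\Delta}\hat t_lU_{\om_l}$. Let $G^\circ=G-\diag(G)$ and $\gamma=\|G^\circ\|\lesssim\alpha$. There are $\ell=O(\log r)$ levels of dyadic intervals, and every interval is a disjoint union of at most $2\ell$ of them. Below, $\Delta$ and $\Delta'$ range over dyadic intervals.

If $l'<l$ and $\om_{l'}=\om_l=\om$, the entry $\om$ of $\hat F$ vanishes after both steps. Thus $(Gs_{(l',l]})_\om=0$, and
\begin{equation}\label{eq:return}
G_{\om\om}^2(s_{(l',l]})_\om^2=(G^\circ s_{(l',l]})_\om^2\le2\ell\sum_{\Delta\subset(l',l]}(G^\circ s_\Delta)_\om^2 .
\end{equation}
Apply this to the first and last occurrence of each pair in $\Delta'$. Since $G_{\om\om}\ge1$,
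\[
|s_{\Delta'}|^2\le2\sum_{l\in\Delta'}\hat t_l^2+4\ell\gamma^2\sum_{\Delta\subset\Delta'}|s_\Delta|^2 .
\]
Summing over $\Delta'$, the quantity $\sigma=\sum_\Delta|s_\Delta|^2$ satisfies $\sigma\le2\ell\delta^2+4\ell^2\gamma^2\sigma$. Hence $\sigma\le4\ell\delta^2$. Now apply \eqref{eq:return} to consecutive occurrences. Its left side is then $(\hat F_l)_{\om_l}^2$, and the intervals belonging to one pair are disjoint. The sum over the repeated steps is therefore at most $2\ell\gamma^2\sigma\lesssim\alpha^2\delta^2$. Together with \eqref{eq:lin}, this proves \eqref{eq:repeat}.

Under greedy sampling, $\om$ has probability at most $4F_\om^2/|F|^2$. Given the past, a step therefore has $(F_l)_{\om_l}^2<|F_l|^2/(40n)$ with probability at most $\frac1{10}$. By the Azuma--Hoeffding inequality, at least $2n$ steps satisfy the opposite inequality, except with probability $e^{-n/4}$. At least $n$ of these steps are repeated, so \eqref{eq:repeat} gives $\min_l|F_l|\lesssim\alpha\delta$. By \eqref{eq:lin} and the bound on products of the $P_\om$, also $|F'|\lesssim\alpha\delta$. Since $n\ge\frac12\log^2r$,
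\[
\E|F'|^2\le\big(\tO(\alpha^2)+4e^{-n/4}\big)\delta^2\le\eps\delta^2 .\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. Let $r\ge C$, let the symmetric matrix $A\in\R^{m\times m}$ and the number $\eps$ satisfy \eqref{eq:hyp}, and put $K=\lceil100\,n\log r\rceil$. In each of the two cases below, with probability at least $1-r^{-10}$, every step of Algorithm~\ref{alg} is an exact Bregman projection, the iterates converge to a positive solution of \eqref{eq:lsd}, and the stated bound holds.
\begin{enumerate}[(i)]
\item If $k_*=\infty$, then for all $k\ge0$,
\[
\|X_k^TX_k-A\|_F^2\le r^{12}e^{-k/(2n)}\|X_0^TX_0-A\|_F^2 .
\]
\item If $k_*=K$ and $m\ge\log r$, then for all $k\ge K$,
\[
\|X_k^TX_k-A\|_F^2\le r^{-20}\eps^{\lfloor(k-K)/(3n)\rfloor}\|X_0^TX_0-A\|_F^2 .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
(i) For $g\in\mathcal G_0$, let $\tau'$ be the first time at which the iterate is not regular. By Lemma~\ref{lem:step}(iv), the sequence $e^{k/(2n)}|F_k|^2$ stopped at $\tau'$ is a nonnegative supermartingale. By the maximal inequality, except with probability $r^{-11}$,
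\begin{equation}\label{eq:ville}
|F_k|^2\le r^{11}e^{-k/(2n)}|F_0|^2\qquad(k\le\tau').
\end{equation}
On the event of Lemma~\ref{lem:confine}, we have $\tau'>K$, $\|\Theta_K\|_\infty\le\alpha$ and $\|E_K\|\le\alpha\sqrt r$. Since $|F_0|^2\le4m\eps^2\le r$, inequality \eqref{eq:ville} gives
\[
\sum_{K\le k<\tau'}|t_k|\le\sum_{K\le k<\tau'}|F_k|\le5nr^{-19}\le r^{-10}.
\]
By Lemma~\ref{lem:step}(iii), the first two bounds in \eqref{eq:local} persist up to and including $\tau'$. Hence $\tau'=\infty$ and $\Theta_k$ converges. The limit of $X_k$ is left stochastic, almost surely positive, and a solution by \eqref{eq:ville}. The stated bound follows from $2|F|^2\le\|R\|_F^2\le4|F|^2$.

(ii) The first $K$ steps are as in (i). So, except with probability $2r^{-11}$, we have $\|\Theta_K\|_\infty\le\alpha$, $\|E_K\|\le\alpha\sqrt r$ and $|F_K|^2\le r^{-39}|F_0|^2$. Put $k_j=K+3nj$, and let $j_*$ be the first $j$ for which \eqref{eq:local} fails at time $k_j$. By Lemma~\ref{lem:window}, the sequence $\eps^{-j}|F_{k_j}|^2$ stopped at $j_*$ is a supermartingale. Except with a further probability $r^{-11}$,
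\[
|F_{k_j}|^2\le r^{-28}\eps^j|F_0|^2\le r^{-27}\eps^j\qquad(j\le j_*).
\]
Between $k_j$ and $k_{j+1}$, $j<j_*$, the residual is at most $2|F_{k_j}|$. The absolute step sizes between $K$ and $k_{j_*}$ therefore add up to at most $r^{-10}$. As in (i), this forces $j_*=\infty$ and gives the convergence and the stated bound.
\end{proof}

\begin{remark}\label{rem:compare}
A matrix that satisfies \eqref{eq:hyp} is positive definite, so \eqref{eq:lsd} requires $r\ge m$. The width $r\ge m\log^{4C}r$ allowed by \eqref{eq:hyp} is thus optimal up to the logarithmic factor.

The proof also shows that, on the event of the theorem, every iterate with $k\ge K$ satisfies \eqref{eq:local}. For $m\ge\log r$, Lemma~\ref{lem:window} therefore compares the two rules at the points that the method actually visits. Over $3n$ steps, the logarithm of the mean square residual drops by at most $4$ under uniform sampling, and by at least $\log(1/\eps)\ge C\log\log r$ under greedy sampling.
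\end{remark}

\begin{remark}\label{rem:ball}
The theorem reaches beyond the Euclidean balls on which the Jacobian has full rank. Take $rA=J+(1+\eps)I$ and $g\in\mathcal G_0$. A solution has $|z_i|_r^2=1+\eps$ for all $i$, while the start has $|z_i|_r^2\le1+\eps/2$. So every solution $Y$ satisfies $\|Y-W\|_F\ge\eps\sqrt{mr}/5$. On the other hand, replacing $w_2$ by $w_1$ moves $W$ by at most $2\sqrt r$, and at the resulting point the gradient of $F_{11}+F_{22}-F_{12}$ vanishes. If $\eps\sqrt m>10$, every Frobenius ball around the start that contains a solution also contains points with linearly dependent gradients.

For the random matrices of the next section, the entries of $R_0$ are of order $r^{-1/2}$. Hence $\|R_0\|_F$ is small only when $r\gg m^2$, although the spectral norm of $R_0$ is already small at nearly linear width.
\end{remark}

\section{The random test problem}\label{sec:random}
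In \cite[Section 5.3]{XY}, the matrix is $A=\hat X^T\hat X$, where the columns of $\hat X\in\R^{r\times m}$ are uniformly distributed on the simplex. These columns are taken to be independent of each other and of the algorithm.

\begin{corollary}\label{cor}
Let $r\ge C$ and $r\ge m\log^{4C}r$, and let $A$ be as above. Then the conclusions of Theorem~\ref{thm:main}(i), and of Theorem~\ref{thm:main}(ii) if $m\ge\log r$, each hold with $\eps=\sqrt{m/r}\,\log^Cr$ and with probability at least $1-2r^{-10}$.
\end{corollary}
\begin{proof}
The matrix $\hat X$ has the same law as $X_0$, so $rA-J$ has the same law as $\Sigma_0$. By Lemma~\ref{lem:start}, $\|rA-J-I\|\le\eps$ except with probability $e^{-L/2}$. The assumption on $r$ gives $\eps\le\log^{-C}r$. Now apply Theorem~\ref{thm:main} conditionally on $A$.
\end{proof}

For example, let $r=\lceil m^{1+c}\rceil$ with $c>0$ fixed and $m$ large, so that $\eps=m^{-c/2+o(1)}$. With high probability, relative residual $\delta$ is reached within $O(n\log m+n\log(1/\delta))$ uniform steps. With the switch to greedy sampling, it is reached within
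\[
O\Big(n\log m+n\,\frac{\log(1/\delta)}{\log m}\Big)
\]
steps, where the constants depend on $c$. By Remark~\ref{rem:compare}, the mean square rate of the greedy rule after the switch is larger than that of the uniform rule by a factor of order at least $\log m$. The limit solves \eqref{eq:lsd}, but it need not be $\hat X$, since the system is underdetermined.

\section{Conclusions}\label{sec:concl}
For matrices that satisfy \eqref{eq:hyp}, the entropic nonlinear Bregman-Kaczmarz method with uniform sampling has been shown to find a left stochastic decomposition from a random start, with high probability and at a linear rate. The required width is optimal up to logarithmic factors. After a uniform stage, and for $m\ge\log r$, greedy sampling improves the mean square rate by an unbounded factor.

The exponent $C$ has not been optimized, and the results do not reach the sizes $r\approx m$ used in the experiments of \cite{XY}. The uniform stage is needed in the proof because Lemma~\ref{lem:conc} requires the pairs to be independent of the start. Whether it can be omitted at nearly linear width remains open.

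\end{document}
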